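\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{var}}
\newcommand{\MER}{{\rm MER}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Removing the Square Root from Information Bounds\\ on the Minimum Excess Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Raginsky bounded the minimum excess risk (MER) of Bayesian learning, for any loss with values in $[0,1]$, by $\sqrt{I_n/2}$, where $I_n$ is the mutual information between the model and a fresh label given the fresh input and $n$ samples. We improve this bound in three ways, none of which needs a finite-dimensional or regular model. First, it is never asymptotically tight: for every model and prior with $I_n\to0$, the MER is $o(\sqrt{I_n})$, and no rate can be specified in this statement. Second, in regression with Gaussian noise, a random intercept with a Lipschitz log-density makes the MER at most an explicit multiple of $I_n$, whatever the prior on the rest of the regression function. Third, under a Gaussian process prior with variance bounded above and below, and for a class of log-concave likelihoods that includes the logistic, softmax and Poisson models, the MER is again at most a multiple of $I_n$. The last two bounds hold for every bounded loss and every $n$, with constants independent of the number of parameters. For Gaussian process classification we prove a matching lower bound: the MER of every nontrivial bounded loss has the order $\sum_j\lambda_j/(1+n\lambda_j)$, where $\lambda_j$ are the eigenvalues of the kernel.
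\end{abstract}

\tableofcontents

\section{Introduction}

In Bayesian learning, a model $W$ is drawn from a prior and generates both the data $Z^n=((X_1,Y_1),\ldots,(X_n,Y_n))$ and a fresh pair $(X,Y)$. The minimum excess risk $\MER_\ell$, introduced by Xu and Raginsky \cite{XR}, is the price of predicting $Y$ from $(X,Z^n)$ instead of from $(X,W)$ under a loss $\ell$. For the log loss it equals
\[
I_n:=I(W;Y|X,Z^n).
\]
Their theorem for general losses \cite[Theorem~6 and Corollary~3]{XR} gives, when $\ell\in[0,1]$,
\begin{align}\label{eq:XR}
\MER_\ell\le\sqrt{J_n/2}\le\sqrt{I_n/2},\qquad J_n:=I(\Psi^*(X,W);Y|X,Z^n),
\end{align}
where $\Psi^*$ is the optimal rule with access to $W$. The bound suggests that a loss such as the zero-one loss may be learned with only half the exponent of the log loss. Hafez-Kolahi et al.\ \cite{HK} asked whether the square root can be dropped for general bounded losses. In this paper we determine what can be gained with no assumption on the model, and we remove the square root for two large classes of nonparametric models.

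\subsection{Overview of the presentation}

Section~\ref{sec:model} contains the definitions. In Section~\ref{sec:general} we show that, in every model,
\[
\MER_\ell\le2\sqrt{v_nJ_n}+J_n,
\]
where $v_n$ is a minimum mean square error that always decreases to zero (Theorem~\ref{th:general}). Thus $\MER_\ell=o(\sqrt{J_n})$ whenever \eqref{eq:XR} proves convergence at all. The conclusion extends to subgaussian losses. The $o(\cdot)$ can be arbitrarily slow (Proposition~\ref{prop:slow}), so a better exponent requires some structure in the model.

In Section~\ref{sec:intercept} we show that very little structure suffices in regression. Let $Y=F_0(X)+B+\tau N$ with standard Gaussian noise $N$, where $F_0$ is an \emph{arbitrary} random function and the independent intercept $B$ has a $\beta$-Lipschitz log-density. Then (Theorem~\ref{th:intercept})
\[
\MER_\ell\le(4+10\beta\tau)\,I_n\qquad\text{for all $n\ge1$ and all $\ell\in[0,1]$.}
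\]
This covers nonidentifiable neural networks, as well as discrete, hierarchical and infinite-dimensional priors on $F_0$.

In Section~\ref{sec:gp} we treat Gaussian process priors with log-concave likelihoods, where the noise need not be additive. Theorems~\ref{th:gp_upper} and~\ref{th:gp_info} give
\[
\MER_\ell\le CI_n,\qquad I_n\asymp\sum_j\frac{\lambda_j}{1+n\lambda_j},
\]
with no condition on the smoothness of the kernel, its eigenfunctions or the distribution of $X$. In classification, Theorem~\ref{th:gp_lower} shows that every bounded loss has either $\MER_\ell=0$ for all $n$ or $\MER_\ell\asymp I_n$. The exponent given by \eqref{eq:XR} is therefore doubled, and the result is sharp. Section~\ref{sec:discussion} discusses the assumptions.

\subsection{Relation to existing works}

\subsubsection{Information bounds on the MER}
Bounds linear in $I_n$ were known for the log loss, the quadratic loss with bounded labels, and realizable models \cite{XR,HK}. For general $\ell\in[0,1]$, the linear bound in \cite{HK} carries the additional term $R_\ell(Y|X,W)$, which does not vanish with $n$. Gy\"orfi, Linder and Walk \cite{GLW} and Omanwar, Alajaji and Linder \cite{OAL} refined \eqref{eq:XR} with label-dependent subgaussian parameters and other divergences, while keeping the square root. Lower bounds, posed as a problem in \cite{XR}, were obtained by rate-distortion methods in \cite{HK,NB}. The $\Omega(d/n)$ bound in \cite{HK} assumes that the excess risk dominates the squared error in a $d$-dimensional parameter. Theorem~\ref{th:gp_lower} makes no such assumption on the loss.

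\subsubsection{Learning curves of Gaussian processes}
The sum $\sum_j\lambda_j/(1+n\lambda_j)$ is the lower bound of Opper and Vivarelli \cite{OV} for regression with unit Gaussian noise and quadratic loss; see also \cite{SH}. A matching upper bound follows from Mourtada and Rosasco \cite[Lemma~2]{MR}, and our Lemma~\ref{lm:spectral} is a restatement of these two results. Seeger, Kakade and Foster \cite{SKF} bounded the accumulated log loss for non-Gaussian likelihoods. Lower bounds for parameter estimation in generalized linear models appear in \cite{CGZ,LC}. Our contribution is to show that the same sum controls all bounded losses.

\subsubsection{Fast rates in classification and the value of information}
Audibert and Tsybakov \cite{AT} obtained fast rates for the binary zero-one loss under a margin condition. With margin exponent one, their comparison inequality bounds the excess risk by the power $2/3$ of the mean square error. They reach the first power for estimators with uniform pointwise exponential deviation bounds, which they construct under smoothness and density assumptions. The dyadic decomposition in Theorem~\ref{th:gp_upper} is modeled on their argument. Here the prior supplies a substitute for the margin condition for all losses at once, and the deviation bound comes from the Brascamp--Lieb inequality \cite{BL}. The link between the value of information and the curvature of the Bayes envelope is developed by De~Lara and Gossner \cite{DG}. Finally, Section~\ref{sec:general} has a frequentist counterpart in the $o(n^{-1/2})$ universal rates of Hanneke and Moran \cite{HM} for agnostic binary classification.

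\subsection{A note on notation}
We write $|\cdot|$ for the Euclidean, Hilbert and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathbb B(u,r)$ for a closed ball. The squared Hellinger distance is $\dH^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$; it satisfies $\dH^2(P,P')\le\KL(P\|P')$. We abbreviate $\E[U\mathbf 1_A]$ to $\E[U;A]$. All spaces are Borel, logarithms are natural, and $n\ge1$.

\section{Model and definitions}\label{sec:model}

\subsection{Minimum excess risk}
Given $W$, the pairs $(X,Y),Z_1,Z_2,\ldots$ are i.i.d.\ with distribution $P_{Z|W}$. Put $D_n=(X,Z^n)$. For a loss $\ell:\mathsf Y\times\mathsf A\to\R$, let $R_\ell(Y|U)=\inf_\psi\E[\ell(Y,\psi(U))]$ be the Bayes risk of predicting $Y$ from $U$. Then
\[
\MER_\ell:=R_\ell(Y|D_n)-R_\ell(Y|X,W).
\]
Randomizing the rule $\psi$ does not lower the Bayes risk.

\subsection{Latent function models}
In Sections~\ref{sec:intercept} and~\ref{sec:gp}, $W$ determines a function $F:\mathsf X\to\R^m$, the inputs are independent of $W$, and $Y$ has distribution $K_{F(X)}$ given $(X,W)$. The map $\theta\mapsto K_\theta$ is continuous in total variation. Let $\Theta=F(X)$, let $\Theta'$ be a conditionally independent copy of $\Theta$ given $D_n$, and set $\delta=\Theta'-\Theta$. The pair $(\Theta,\Theta')$ is exchangeable. For $\ell\in[0,1]$, define
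\[
L(\theta,a)=\int\ell(y,a)K_\theta(\rd y),\qquad h(\theta)=\inf_aL(\theta,a),\qquad\Delta(\theta,a)=L(\theta,a)-h(\theta).
\]
When $\mathsf A$ is finite, $a(\theta)$ denotes the first minimizer of $L(\theta,\cdot)$.

\begin{lemma}\label{lm:latent}
In a latent function model the following hold.
\begin{enumerate}
\item[(i)] $\MER_\ell=\inf_\psi\E[\Delta(\Theta,\psi(D_n))]$. If $\mathsf A$ is finite, then $\MER_\ell\le\E[\Delta(\Theta,a(\Theta'))]$.
\item[(ii)] The supremum of $\MER_\ell$ over all $\ell\in[0,1]$ equals the supremum over those with finite $\mathsf A$.
\item[(iii)] $\frac12\E[\dH^2(K_\Theta,K_{\Theta'})]\le\E[\dH^2(K_\Theta,P_{Y|D_n})]\le I_n\le\E[\KL(K_\Theta\|K_{\Theta'})]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $L(\cdot,a)$ are continuous on $\R^m$, so $h=\inf_jL(\cdot,a_j)$ for some sequence of actions. Hence $\E[\min_{j\le k}L(\Theta,a_j)]\downarrow\E[h(\Theta)]=R_\ell(Y|X,W)$, which gives (i). Restricting the actions to $a_1,\ldots,a_k$ can only increase $R_\ell(Y|D_n)$, and letting $k\to\infty$ gives (ii).

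For (iii), note that $I_n=\E[\KL(K_\Theta\|P_{Y|D_n})]$ and $P_{Y|D_n}=\E[K_{\Theta'}|D_n]$. The last inequality, which is \cite[Theorem~10]{XR}, follows by convexity. The first holds because i.i.d.\ vectors $U,U'$ in a Hilbert space satisfy $\E|U-U'|^2\le2\E|U-u|^2$ for every fixed $u$.
\end{proof}

\section{Upper bound for arbitrary models}\label{sec:general}

As in \cite{XR}, suppose that a rule $\Psi^*$ attains $R_\ell(Y|X,W)$ and that its loss $L^*=\ell(Y,\Psi^*(X,W))$ is integrable. We take $\Psi^*(x,w)$ to be a measurable function of $(x,P_{Z|w})$. This is only a convention on breaking ties, since replacing $W$ by $P_{Z|W}$ changes neither $\MER_\ell$ nor $I_n$. Let $W'$ be a posterior sample, conditionally independent of $(W,Y)$ given $D_n$, and put
\[
m_n=\E[L^*|D_n,Y],\qquad v_n=\E[(L^*-m_n)^2].
\]

\begin{theorem}\label{th:general}
For any model and prior:
\begin{enumerate}
\item[(i)] If $\ell\in[0,1]$, then $\MER_\ell\le2\sqrt{v_nJ_n}+J_n$, and $v_n\downarrow0$.
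\item[(ii)] Suppose that, for some $\sigma$ and all $n$, $\ell(Y,\Psi^*(X,W'))$ is $\sigma^2$-subgaussian conditionally on $D_n$. If $J_n\to0$, then $\MER_\ell=o(\sqrt{J_n})$.
\end{enumerate}
In particular, if $I_n\to0$, then $\MER_\ell=o(\sqrt{I_n})$ for every bounded loss.
\end{theorem}
\begin{proof}
Let $P$ be the distribution of $(D_n,Y,\Psi^*(X,W))$ and $P'$ that of $(D_n,Y,\Psi^*(X,W'))$. They have the same $(D_n,Y)$-marginal, $\KL(P\|P')=J_n$, and $\MER_\ell\le\E_{P'}[\ell]-\E_P[\ell]$. The identity
\[
p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2
\]
and the Cauchy--Schwarz inequality give the standard estimate
\begin{align}\label{eq:change}
\E_{P'}[g]-\E_P[g]\le2\sqrt{\E_P[g^2]\,J_n}+J_n\sup|g|.
\end{align}
Since $m_n$ is a function of $(D_n,Y)$, the choice $g=\ell-m_n$ proves the inequality in (i).

By the law of large numbers, $P_{Z|W}$ is almost surely a function of $(Z_1,Z_2,\ldots)$. Hence $L^*$ is almost surely a function of $(X,Y,Z_1,Z_2,\ldots)$, and $m_n\to L^*$ almost surely by martingale convergence. For bounded $\ell$ this gives $v_n\downarrow0$.

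For (ii), consider $n$ with $0<J_n<\infty$; if $J_n=0$, then $P=P'$ and $\MER_\ell=0$. Let $c_n=\E_{P'}[\ell|D_n]$ and $\xi=\ell-c_n$. Under $P'$, $\xi$ is centered and $\sigma^2$-subgaussian. It is integrable under $P$ because $J_n<\infty$, and $\MER_\ell\le\E_{P'}[\xi]-\E_P[\xi]$. Write $\xi=[\xi]_T+\eta$, where $[\cdot]_T$ denotes clipping to $[-T,T]$. The function $g=[\xi]_T-[m_n-c_n]_T$ satisfies $|g|\le\min\{2T,|\ell-m_n|\}$, so $\E_P[g^2]\to0$. By \eqref{eq:change}, the clipped part contributes $o(\sqrt{J_n})$ for each fixed $T$.

Subgaussianity provides positive numbers $\eps_T$, independent of $n$ and tending to zero as $T\to\infty$, with $\E_{P'}[\eta^2e^{|\eta|}]\le\eps_T$. For $0<\lambda\le1$, the Donsker--Varadhan inequality and $e^{-t}\le1-t+t^2e^{|t|}/2$ give
\[
-\lambda\E_P[\eta]\le J_n+\log\E_{P'}[e^{-\lambda\eta}]\le J_n-\lambda\E_{P'}[\eta]+\lambda^2\eps_T/2.
\]
For large $n$ we may take $\lambda=\sqrt{J_n/\eps_T}$, and obtain $\E_{P'}[\eta]-\E_P[\eta]\le\frac32\sqrt{\eps_TJ_n}$. Letting $n\to\infty$ and then $T\to\infty$ completes the proof.
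\end{proof}

The subgaussian hypothesis in (ii) is that of \cite[Corollary~3]{XR}. A construction of the usual slow-rate type shows that the conclusion is the best possible.

\begin{proposition}\label{prop:slow}
For every positive sequence $\eps_n\to0$ there is a prior on the Bernoulli model such that $0<I_n\le4/n$ for all $n$ and, for the zero-one loss, $\MER_{01}\ge\eps_n\sqrt{I_n}$ for infinitely many $n$.
\end{proposition}
\begin{proof}
Choose $n_1<n_2<\cdots$ with $\eps_{n_j}\le2^{-j-5}$, and let $w_j=1/(8\sqrt{n_j})$. Let $W$ take each of the values $\pm w_j$ with probability $2^{-j-1}$, and let $\PP[Y=1|W]=\frac12+W$. No finite sample determines $W$, so $I_n>0$. Bounding the KL divergence by the $\chi^2$-divergence, and the error of the posterior mean by that of the sample mean, gives $I_n\le\frac{16}3\cdot\frac1{4n}\le4/n$.

At $n=n_j$, the KL divergence between the distributions of the data under $w_j$ and $-w_j$ is at most $\frac{16}3n_j(2w_j)^2=\frac13$. By Pinsker's inequality, given $|W|=w_j$, every rule predicts the less likely label with probability at least $\frac14$. This costs $2w_j$. Hence $\MER_{01}\ge2^{-j-4}/\sqrt{n_j}\ge2^{-j-5}\sqrt{I_{n_j}}$.
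\end{proof}

\section{Upper bounds via a random intercept}\label{sec:intercept}

\subsection{General upper bound}
Consider the regression model
\begin{align}\label{eq:regression}
Y_i=F_0(X_i)+B+\tau N_i,\qquad Y=F_0(X)+B+\tau N,
\end{align}
with $W=(F_0,B)$ and $\tau>0$. The random function $F_0:\mathsf X\to\R^m$, the intercept $B$, the inputs and the standard Gaussian vectors $N,N_1,\ldots,N_n$ are mutually independent. Nothing is assumed about the distribution of $F_0$. The intercept has a positive Lipschitz density $\pi$, whose score $\rho=\nabla\log\pi$ satisfies $\E|\rho(B)|<\infty$.

The proof below writes the excess risk of posterior sampling as a product of two small factors. One is the distance between $K_\Theta$ and $K_{\Theta'}$, which alone would give $\sqrt{I_n}$. The other measures how much the distribution of $\Theta$, given $\delta$, changes under translation by $\delta$. To control the second factor we condition on the differences of the labels, as in Pitman's treatment of location models \cite{Pitman}.

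\begin{theorem}\label{th:intercept}
Under \eqref{eq:regression}, for every $\ell\in[0,1]$, $n\ge1$ and $\beta\ge0$,
\begin{align}\label{eq:intercept}
\MER_\ell\le(4+10\beta\tau)\,I_n+6\tau\,\E\big[(|\rho(B)|-\beta)_+\big].
\end{align}
In particular, if $\log\pi$ is $\beta$-Lipschitz, then $\MER_\ell\le(4+10\beta\tau)I_n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:latent} we may assume that $\mathsf A$ is finite. Define
\[
\Gamma(\theta,v)=L(\theta+v,a(\theta))-L(\theta,a(\theta)).
\]
Lemma~\ref{lm:latent}(i) and exchangeability give $\MER_\ell\le\E[\Gamma(\Theta,\delta)]$. We have
\begin{align}\label{eq:Gamma}
|\Gamma(\theta,v)|\le\min\Big\{1,\frac{|v|}{2\tau}\Big\},\qquad\Gamma(\theta,v)+\Gamma(\theta,-v)\le\frac{|v|^2}{2\tau^2}.
\end{align}
The first bound is Pinsker's inequality. For the second, differentiating the Gaussian density shows that the second derivative of $L(\cdot,a)$ along a unit vector $e$ is at most $\tau^{-2}\E[(\ip eN^2-1)_+]$, and this expectation equals twice the standard normal density at $1$, which is less than $\frac12$.

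The event $A=\{|\delta|^2\le8\tau^2\}$ is symmetric in $\Theta$ and $\Theta'$, so $\E[\Gamma(\Theta,\delta);A]=\E[\Gamma(\Theta',-\delta);A]$. Adding and subtracting $\Gamma(\Theta',\delta)$ and using \eqref{eq:Gamma}, we get
\begin{align}\label{eq:sym}
2\E[\Gamma(\Theta,\delta);A]\le\E[\Gamma(\Theta,\delta)-\Gamma(\Theta+\delta,\delta);A]+\frac{\E[|\delta|^2;A]}{2\tau^2}.
\end{align}

To bound the first term, put
\[
\Sigma=(X,X^n,Y_2-Y_1,\ldots,Y_n-Y_1),\qquad T=F_0(X_1)+\tau N_1,\qquad\xi=F_0(X)-T.
\]
Then $Y_1=T+B$ and $\Theta=Y_1+\xi$. The intercept $B$ is independent of $(\Sigma,T,\xi)$, and $D_n$ is in one-to-one correspondence with $(\Sigma,Y_1)$. Let $(T',\xi')$ be a conditionally independent copy of $(T,\xi)$ given $D_n$. We may take $\Theta'=Y_1+\xi'$, so that $\delta=\xi'-\xi$. The vector $B'=Y_1-T'$ has the same distribution as $B$.

Condition on $\Sigma$, and let $\mu$ be the conditional distribution of $(T,\xi)$. The density of $Y_1$ is $p(y)=\int\pi(y-t)\,\rd\mu(t,\xi)$, which is positive and Lipschitz. By Bayes' rule, $Y_1$ and $\omega=(T,\xi,T',\xi')$ have the joint distribution
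\[
q_\omega(y)\,\rd y\;\mu^{\otimes2}(\rd\omega),\qquad q_\omega(y)=\frac{\pi(y-t)\,\pi(y-t')}{p(y)}.
\]
The function $q_\omega$ is locally Lipschitz, and almost surely
\[
S:=\nabla\log q_\omega(Y_1)=\rho(B)+\rho(B')-\E[\rho(B)|D_n].
\]
Both $\delta$ and $A$ depend on $\omega$ only. For fixed $\omega$, a change of variables gives
\begin{align}
\int\big(\Gamma(y+\xi,\delta)-\Gamma(y+\xi+\delta,\delta)\big)q_\omega(y)\,\rd y
&=\int\Gamma(y+\xi,\delta)\big(q_\omega(y)-q_\omega(y-\delta)\big)\rd y\nonumber\\
&\le\frac{|\delta|^2}{2\tau}\int|\nabla q_\omega(y)|\,\rd y,\nonumber
\end{align}
where we used \eqref{eq:Gamma} and $\int|q(y)-q(y-v)|\,\rd y\le|v|\int|\nabla q|$. Integrating over $\omega$ and $\Sigma$ bounds the first term on the right of \eqref{eq:sym} by $\E[|\delta|^2|S|;A]/(2\tau)$.

Let $t_\beta=\E[(|\rho(B)|-\beta)_+]$. The formula for $S$ shows that $\E[(|S|-3\beta)_+]\le3t_\beta$. Hence $\E[|\delta|^2|S|;A]\le3\beta\E[|\delta|^2;A]+24\tau^2t_\beta$. Substituting in \eqref{eq:sym}, and using $\Gamma\le1$ outside $A$, we obtain
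\begin{align}\label{eq:truncated}
\MER_\ell\le(2+6\beta\tau)\,\E\Big[\min\Big\{1,\frac{|\delta|^2}{8\tau^2}\Big\}\Big]+6\tau t_\beta.
\end{align}
Finally, $\frac12\dH^2(K_\Theta,K_{\Theta'})=1-\exp(-|\delta|^2/8\tau^2)$, and $\min\{1,t\}\le1.6(1-e^{-t})$ for $t\ge0$. By Lemma~\ref{lm:latent}(iii), the expectation in \eqref{eq:truncated} is at most $1.6\,I_n$.
\end{proof}

A Gaussian intercept has an unbounded score, and the bound then acquires the square root of a logarithm.

\begin{corollary}\label{co:gaussian}
If $B\sim\mathcal N(0,\sigma^2\Id_m)$ and $0<I_n\le1$, then for every $\ell\in[0,1]$,
\[
\MER_\ell\le\Big(4+\frac{18\tau}\sigma\big(\sqrt m+\sqrt{\log(1/I_n)}\big)\Big)I_n.
\]
\end{corollary}
\begin{proof}
Take $\beta=(\sqrt m+u)/\sigma$ with $u=\sqrt{2\log(1/I_n)}$. Gaussian concentration gives $t_\beta\le\sigma^{-1}\int_u^\infty e^{-v^2/2}\,\rd v\le1.3\,I_n/\sigma$. Substitute in \eqref{eq:intercept}.
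\end{proof}

\subsection{Example: regression with neural networks}
Let the regression function $F_w$ be parametrized by $w\in\R^d$, whose last $m$ coordinates are an output bias. Give the bias the density proportional to $e^{-\beta|b|}$, and give the other weights any independent prior such that $\E|W|^2<\infty$. Suppose that $\E|F_w(X)-F_{w'}(X)|^2\le\kappa^2|w-w'|^2$ for all $w,w'$. A ReLU network with bounded inputs satisfies this condition if the other weights are clipped to a bounded interval. Then, for every $\ell\in[0,1]$,
\begin{align}\label{eq:network}
\MER_\ell\le(2+5\beta\tau)\,\frac dn\Big(1+\log\Big(1+\frac{n\kappa^2\E|W|^2}{d\tau^2}\Big)\Big).
\end{align}
Indeed, $nI_n\le I(W;Y^n|X^n)$ by \cite[Theorem~2]{XR}, and a standard rate-distortion argument applies (see, e.g., \cite{JVR}). If $\widetilde W$ is $W$ plus independent $\mathcal N(0,\eps^2\Id_d)$ noise, then
\[
I(W;Y^n|X^n)\le I(W;\widetilde W)+I(W;Y^n|X^n,\widetilde W)\le\frac d2\log\Big(1+\frac{\E|W|^2}{d\eps^2}\Big)+\frac{n\kappa^2d\eps^2}{2\tau^2}.
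\]
Taking $\eps^2=\tau^2/(n\kappa^2)$ proves \eqref{eq:network}. The Fisher information may be singular, and the prior on the hidden weights need not have a density.

\section{Matching bounds under Gaussian process priors}\label{sec:gp}

When labels are discrete, a translation of $F$ no longer corresponds to a translation of the data. We use the log-concavity of the posterior in place of this symmetry.

\subsection{Assumptions and reduction to fixed inputs}\label{sec:gp_setup}
Fix $\Lambda\ge1$ and write $b(\theta)=\Lambda e^{\Lambda|\theta|}$. We assume the following.
\begin{enumerate}
\item[(G1)] The $m$ coordinates of $F$ are independent centered Gaussian processes with covariance $k(x,x')=\ip{\phi(x)}{\phi(x')}$, where $\phi$ is a measurable map into a separable Hilbert space. For all $x$, $\Lambda^{-1}\le k(x,x)\le\Lambda$.
\item[(G2)] $K_\theta$ has a density $e^{-V(y,\theta)}$ with respect to a fixed $\sigma$-finite measure. For all $y$, $V(y,\cdot)$ is twice continuously differentiable, and $b(\theta)^{-1}\Id_m\preceq\nabla^2_\theta V(y,\theta)\preceq b(\theta)\Id_m$ for all $\theta$.
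\end{enumerate}
For suitable $\Lambda$, (G2) holds for Gaussian noise and for Poisson labels with mean $e^\theta$. It also holds for the softmax model
\begin{align}\label{eq:softmax}
K_\theta(y)\propto\exp\ip\theta{t_y},\qquad y\in\{0,\ldots,m\},
\end{align}
where $t_0,\ldots,t_m\in\R^m$ are affinely independent. There the Hessian is the covariance matrix of $t_Y$, which is bounded above and is at least a constant times $\min_yK_\theta(y)\,\Id_m$. The logistic model is the case $m=1$, $t_y=y$.

Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of $\E[\phi(X)\otimes\phi(X)]$. The nonzero ones are those of the kernel $k$ on $L^2(P_X)$. Define
\[
\cE_n=\sum_j\frac{\lambda_j}{1+n\lambda_j}.
\]
Throughout this section, $c$ and $C$ are positive constants that depend only on $(m,\Lambda)$ and may change from line to line.

In Lemmas~\ref{lm:poincare}, \ref{lm:local} and~\ref{lm:twopoint}, all expectations are conditional on the inputs $(X,X^n)$. Put $\phi_0=\phi(X)$ and $\phi_i=\phi(X_i)$, and identify the span of these vectors with $\R^{n'}$, $n'\le n+1$. We can write $\Theta=G\phi_0$ and $\Theta_i:=F(X_i)=G\phi_i$, where $G$ is an $m\times n'$ standard Gaussian matrix. With sums over $i=1,\ldots,n$, define
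\[
M=\Id+\sum_i\phi_i\phi_i^\top,\qquad s^2=\ip{\phi_0}{M^{-1}\phi_0},\qquad w=\frac{M^{-1}\phi_0}s,\qquad\alpha_i=\ip{\phi_i}w.
\]
Then $0<s\le|\phi_0|\le\sqrt\Lambda$, and
\begin{align}\label{eq:w}
\ip{\phi_0}w=s,\qquad|w|^2+\sum_i\alpha_i^2=1,\qquad\phi_0=s\Big(w+\sum_i\alpha_i\phi_i\Big).
\end{align}
The number $s^2$ is the posterior variance that one would have under unit Gaussian noise. By Lemma~\ref{lm:spectral} in the Appendix, its average over the inputs satisfies
\begin{align}\label{eq:spectral}
\cE_n\le\E[s^2]\le(1+\Lambda)\cE_n.
\end{align}

Both the upper and the lower bounds use the random weight
\[
Q=|w|^2+\sum_i\alpha_i^2\,b(\Theta_i).
\]
By \eqref{eq:w}, $Q$ is a convex combination of $1$ and the $b(\Theta_i)$. Given the inputs and $\Theta=\theta$, each $\Theta_i$ is Gaussian, with a mean of norm at most $\Lambda|\theta|$ and covariance at most $\Lambda\Id_m$. Jensen's inequality therefore gives
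\begin{align}\label{eq:Q}
\E[Q^2|\Theta=\theta]\le Ce^{C|\theta|}.
\end{align}

\subsection{Local error of posterior sampling}
The Brascamp--Lieb inequality \cite[Theorem~4.1]{BL} states the following. If $e^{-\Phi}$ is a probability density on a Euclidean space, with $\Phi\in C^2$ and $\nabla^2\Phi\succ0$, then $\Var[f]\le\E\ip{\nabla f}{(\nabla^2\Phi)^{-1}\nabla f}$ for every $f\in C^1$ of finite variance. We combine it with the standard argument that passes from second to higher moments in a Poincar\'e inequality.

\begin{lemma}\label{lm:poincare}
For every Lipschitz $f\in C^1(\R^m)$,
\begin{align}\label{eq:L4}
\E\big[|f(\Theta)-f(\Theta')|^4\big]\le2^{11}s^4\,\E\big[Q^2|\nabla f(\Theta)|^4\big].
\end{align}
In particular, $\E|\delta|^4\le Cs^4$.
\end{lemma}
\begin{proof}
Write $\E_*$ and $\Var_*$ for moments given $Y^n$. The posterior density of $G$ is proportional to $e^{-\Phi}$, where $\Phi(g)=\frac12|g|^2+\sum_iV(Y_i,g\phi_i)$. It is strongly log-concave, so all posterior moments below are finite. For an $m\times n'$ matrix $U$, \eqref{eq:w}, the Cauchy--Schwarz inequality and (G2) give
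\[
|U\phi_0|^2\le s^2\Big(|w||U|+\sum_i|\alpha_i||U\phi_i|\Big)^2\le s^2Q\Big(|U|^2+\sum_i\frac{|U\phi_i|^2}{b(\Theta_i)}\Big)\le s^2Q\,\nabla^2\Phi(G)[U,U].
\]
The derivative of $g\mapsto\zeta(g\phi_0)$ in the direction $U$ is $\ip{\nabla\zeta}{U\phi_0}$. Thus the Brascamp--Lieb inequality yields
\begin{align}\label{eq:L2}
\Var_*[\zeta(\Theta)]\le s^2\,\E_*\big[Q|\nabla\zeta(\Theta)|^2\big]
\end{align}
for $\zeta\in C^1(\R^m)$ of finite posterior variance.

Let $t$ be a posterior median of $f(\Theta)$, and take $\zeta=(f-t)_+^2$. This function vanishes with posterior probability at least $\frac12$, so $(\E_*[\zeta])^2\le\frac12\E_*[\zeta^2]$. By \eqref{eq:L2},
\[
\E_*[\zeta^2]\le2\Var_*[\zeta]\le8s^2\E_*\big[\zeta Q|\nabla f|^2\big]\le8s^2\sqrt{\E_*[\zeta^2]\,\E_*[Q^2|\nabla f|^4]}.
\]
Hence $\E_*[(f-t)_+^4]\le64s^4\E_*[Q^2|\nabla f|^4]$, and the same holds for $(t-f)_+$. Since $\E_*|f(\Theta)-f(\Theta')|^4\le16\E_*|f(\Theta)-t|^4$, averaging over $Y^n$ proves \eqref{eq:L4}. For the last claim, apply \eqref{eq:L4} to the coordinate functions and use \eqref{eq:Q}.
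\end{proof}

A bound on $\E|\delta|^4$ alone would allow the errors to concentrate where the optimal action changes. The next lemma excludes this. Let $\gamma(u)=\exp(-|u|^2/4\Lambda)$.

\begin{lemma}\label{lm:local}
For all $u\in\R^m$ and $0<r\le2$,
\begin{align}
\PP\big[|\Theta-u|\le r\big]&\le Cr^m\gamma(u),\label{eq:local0}\\
\PP\big[|\Theta-u|\le r,\ r/2<|\delta|\le r\big]&\le C(s/r)^4\,r^m\gamma(u).\label{eq:local1}
\end{align}
\end{lemma}
\begin{proof}
By (G1), the density of $\Theta$ is at most $C\exp(-|\theta|^2/2\Lambda)$. This gives \eqref{eq:local0} and, together with \eqref{eq:Q},
\[
\E\big[Q^2;|\Theta-u|\le3r\big]\le Cr^m\gamma(u).
\]
Fix a smooth function $\chi$ that equals $1$ on $\mathbb B(0,2)$ and vanishes outside $\mathbb B(0,3)$. For $l=1,\ldots,m$, let $f_l(\theta)=(\theta_l-u_l)\chi((\theta-u)/r)$. Then $|\nabla f_l|\le C\mathbf 1_{\mathbb B(u,3r)}$. On the event in \eqref{eq:local1}, both $\Theta$ and $\Theta'$ lie in $\mathbb B(u,2r)$, so
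\[
\sum_l|f_l(\Theta)-f_l(\Theta')|^4=\sum_l\delta_l^4\ge\frac{r^4}{16m}.
\]
Markov's inequality and \eqref{eq:L4} prove \eqref{eq:local1}.
\end{proof}

\subsection{From local error to MER bound}
An error of size $r$ in $\Theta$ can cause a regret of order $r$ near a decision boundary. Averaged over its location, however, the regret is of order $r^2$, uniformly in the loss.

\begin{lemma}\label{lm:modulus}
Let $\ell\in[0,1]$, let $\mathsf A$ be finite, and let $0<r\le4$. There is a continuous function $\omega_r\ge0$ on $\R^m$ such that
\[
\Delta(\theta,a(\theta'))\le\omega_r(u)\quad\text{whenever }\theta,\theta'\in\mathbb B(u,r),\qquad\text{and}\qquad\int\omega_r(u)\gamma(u)\,\rd u\le Cr^2.
\]
\end{lemma}
\begin{proof}
For a function $g$, let $\bar g(u)$ be its average over $\mathbb B(u,4r)$. Fix $u$. By Lemma~\ref{lm:likelihood}(ii), every $L(\cdot,a)$ has a Hessian of norm at most $b_u:=e^{16\Lambda}b(u)$ on this ball. Hence the functions
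\[
f_a(\theta)=L(\theta,a(u))-L(\theta,a)+b_u|\theta-u|^2
\]
are convex there. So is their maximum $f(\theta)=L(\theta,a(u))-h(\theta)+b_u|\theta-u|^2$, which is nonnegative. For $\theta\in\mathbb B(u,3r)$, the value $f(\theta)$ is at most the average of $f$ over $\mathbb B(\theta,r)$, and thus at most $4^m\bar f(u)$. Expanding $L(\cdot,a(u))$ at $u$, where it equals $h(u)$, gives
\[
0\le\bar f(u)\le h(u)-\bar h(u)+24b_ur^2.
\]
Let $\theta,\theta'\in\mathbb B(u,r)$, $a'=a(\theta')$ and $\theta''=2\theta'-\theta\in\mathbb B(u,3r)$. By convexity, $f_{a'}(\theta)+f_{a'}(\theta'')\ge2f_{a'}(\theta')=2f(\theta')\ge0$. Therefore
\[
\Delta(\theta,a')=f(\theta)-f_{a'}(\theta)\le f(\theta)+f(\theta'')\le2\cdot4^m\big(h(u)-\bar h(u)+24b_ur^2\big)=:\omega_r(u).
\]
We have $\int b_u\gamma(u)\,\rd u\le C$. Since $0\le h\le1$ and averaging over balls is a symmetric convolution,
\[
\int(h-\bar h)\gamma=\int h(\gamma-\bar\gamma)\le\int|\gamma-\bar\gamma|\le8r^2\int\|\nabla^2\gamma\|\le Cr^2.\qedhere
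\]
\end{proof}

\begin{theorem}\label{th:gp_upper}
Under (G1) and (G2), $\MER_\ell\le C\cE_n$ for every $\ell\in[0,1]$ and every $n\ge1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:latent} and \eqref{eq:spectral}, it suffices to show, for finite $\mathsf A$ and fixed inputs, that $\Delta:=\Delta(\Theta,a(\Theta'))$ has expectation at most $Cs^2$. Since $\Delta\le1$, we may assume $s<1$. Let $r_j=2^js$, and let $j^*$ be the index with $1\le r_{j^*}<2$. Define
\[
A_0=\{|\delta|\le r_0\},\qquad A_j=\{r_j/2<|\delta|\le r_j\},\quad1\le j\le j^*.
\]
On $A_j$, for every $u\in\mathbb B(\Theta,r_j)$, both $\Theta$ and $\Theta'$ belong to $\mathbb B(u,2r_j)$, so $\Delta\le\omega_{2r_j}(u)$. Consequently,
\begin{align}
\E[\Delta;A_j]&\le Cr_j^{-m}\int\omega_{2r_j}(u)\,\PP\big[\{|\Theta-u|\le r_j\}\cap A_j\big]\,\rd u\label{eq:shell1}\\
&\le C(s/r_j)^4\int\omega_{2r_j}(u)\gamma(u)\,\rd u\label{eq:shell2}\\
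&\le C4^{-j}s^2,\label{eq:shell3}
\end{align}
where \eqref{eq:shell1} follows by averaging over $u\in\mathbb B(\Theta,r_j)$; \eqref{eq:shell2} uses \eqref{eq:local0} for $j=0$ and \eqref{eq:local1} for $j\ge1$; and \eqref{eq:shell3} uses Lemma~\ref{lm:modulus}. Outside these events $|\delta|>1$, which has probability at most $\E|\delta|^4\le Cs^4$. Summing over $j$ proves the claim.
\end{proof}

\subsection{Lower bounds}
The vector $w$ is also a least favorable direction: moving $G$ along it shifts $\Theta$ by $s$, at a bounded cost in log-density. The next lemma is a two-point argument in the manner of Le~Cam, applied to the joint distribution of $G$ and the labels as in the van Trees inequality.

\begin{lemma}\label{lm:twopoint}
Let $e\in\R^m$ be a unit vector, $0<\eps\le1$ and $R>0$. Let $\mathsf r(\theta,a)$ and $\mathsf d(\theta)$ be nonnegative measurable functions such that $\mathsf r(\theta,a)+\mathsf r(\theta+\eps se,a)\ge\mathsf d(\theta)$ for all $\theta$ and $a$. Then every rule $\psi$ satisfies
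\[
\E[\mathsf r(\Theta,\psi(Y^n))]\ge c_R\int_{\mathbb B(0,R)}\mathsf d(\theta)\,\rd\theta,
\]
where $c_R>0$ depends only on $(m,\Lambda,R)$.
\end{lemma}
\begin{proof}
Let $q$ be the joint density of $(G,Y^n)$, and let $U=\eps ew^\top$. Then $U\phi_0=\eps se$ and $U\phi_i=\eps\alpha_ie$. Write the expectation twice as an integral against $q$, and replace $g$ by $g+U$ in the second copy. Bounding both densities below by their minimum gives
\[
2\E[\mathsf r(\Theta,\psi(Y^n))]\ge\E[\exp(-\Xi_+)\,\mathsf d(\Theta)],\qquad\Xi=\log\frac{q(G,Y^n)}{q(G+U,Y^n)}.
\]
Since $|\alpha_i|\le1$, Taylor's theorem and (G2) yield
\[
\Xi\le|\ip e{Gw}|+\Big|\sum_i\alpha_i\ip e{\nabla V(Y_i,\Theta_i)}\Big|+CQ.
\]
Given $\Theta=\theta$, the variable $\ip e{Gw}$ is Gaussian with variance at most $1$ and mean $s\ip e\theta/|\phi_0|^2$, which is at most $\sqrt\Lambda|\theta|$ in absolute value. Given $G$, the summands in the second term are independent and centered, with total variance at most $Q$, by Lemma~\ref{lm:likelihood}(i). Thus \eqref{eq:Q} gives $\E[\Xi_+|\Theta=\theta]\le C\exp(C|\theta|)$. By Jensen's inequality, $\E[\exp(-\Xi_+)|\Theta=\theta]$ is bounded below on $\mathbb B(0,R)$ by a positive constant depending only on $(m,\Lambda,R)$. By (G1), so is the density of $\Theta$.
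\end{proof}

We first apply the lemma to the information. This turns Theorem~\ref{th:gp_upper} into a version of \eqref{eq:XR} without the square root.

\begin{theorem}\label{th:gp_info}
Under (G1) and (G2), $c\,\cE_n\le I_n\le C\cE_n$. Consequently, for every $\ell\in[0,1]$ and $n\ge1$,
\[
\MER_\ell\le C\,I(W;Y|X,Z^n),
\]
where $C$ depends only on $m$ and $\Lambda$.
\end{theorem}
\begin{proof}
Fix the inputs. By Lemma~\ref{lm:likelihood}(iii), the Cauchy--Schwarz inequality and Lemma~\ref{lm:poincare},
\[
\E[\KL(K_\Theta\|K_{\Theta'})]\le\tfrac12\E\big[(b(\Theta)+b(\Theta'))|\delta|^2\big]\le Cs^2.
\]
In the other direction, apply Lemma~\ref{lm:twopoint} with $\eps=R=1$, with distributions $P$ as actions, and with
\[
\mathsf r(\theta,P)=\dH^2(K_\theta,P),\qquad\mathsf d(\theta)=\tfrac12\dH^2(K_\theta,K_{\theta+se}).
\]
Since $s\le\sqrt\Lambda$, Lemma~\ref{lm:likelihood}(iii) gives $\mathsf d\ge cs^2$ on $\mathbb B(0,1)$. Hence $\E[\dH^2(K_\Theta,P_{Y|D_n})]\ge cs^2$. Average over the inputs, and use Lemma~\ref{lm:latent}(iii), \eqref{eq:spectral} and Theorem~\ref{th:gp_upper}.
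\end{proof}

For a finite label set, call $\ell$ \emph{trivial} if $\inf_a\sum_y\ell(y,a)=\sum_y\inf_a\ell(y,a)$. A single action is then arbitrarily close to optimal for all labels, so $\MER_\ell=0$. All other losses have the same learning curve up to constants.

\begin{theorem}\label{th:gp_lower}
Assume (G1) and the softmax model \eqref{eq:softmax}, with $\Lambda$ large enough for (G2). For every nontrivial $\ell\in[0,1]$ there is $c_\ell>0$, depending only on $\ell$, $t_0,\ldots,t_m$ and $\Lambda$, such that
\[
c_\ell\sum_j\frac{\lambda_j}{1+n\lambda_j}\le\MER_\ell\le C\sum_j\frac{\lambda_j}{1+n\lambda_j}\qquad\text{for all }n\ge1.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:gp_upper}. The function $f(p)=-\inf_a\sum_yp(y)\ell(y,a)$ is convex and Lipschitz on the probability simplex. Nontriviality says that its value at the barycenter is smaller than its average over the vertices, so $f$ is not affine. For a unit vector $e$, put
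\begin{align}\label{eq:gap}
\mathsf d_{t,e}(\theta)=f(K_\theta)+f(K_{\theta+te})-2f\Big(\frac{K_\theta+K_{\theta+te}}2\Big).
\end{align}
Since expected loss is linear in the distribution, $0\le\mathsf d_{t,e}(\theta)\le\Delta(\theta,a)+\Delta(\theta+te,a)$ for all $a$. Lemma~\ref{lm:curvature} provides $e$ and positive numbers $R,\kappa,t^*$, depending only on $\ell$ and $t_0,\ldots,t_m$, such that $\int_{\mathbb B(0,R)}\mathsf d_{t,e}\ge\kappa t^2$ for $0<t\le t^*$.

Apply Lemma~\ref{lm:twopoint} with $\mathsf r=\Delta$ and $\eps=\min\{1,t^*/\sqrt\Lambda\}$. For fixed inputs, every rule has expected regret at least $c_R\kappa\eps^2s^2$. Lemma~\ref{lm:latent}(i) and \eqref{eq:spectral} complete the proof.
\end{proof}

\subsection{Examples}

\paragraph{Gaussian process classification.}
If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, then $\cE_n\asymp n^{-(1-1/\alpha)}$. For the Mat\'ern kernel of smoothness $\nu$ on the $p$-dimensional torus with uniform inputs, $\alpha=1+2\nu/p$. Every nontrivial bounded loss, including cost-sensitive losses and losses with a reject option, then has
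\[
\MER_\ell\asymp n^{-2\nu/(2\nu+p)},
\]
whereas $\sqrt{I_n}\asymp n^{-\nu/(2\nu+p)}$. The exponent is the one associated with margin exponent one in \cite{AT}.

\paragraph{High-dimensional logistic regression.}
Let $F(x)=\ip W{\phi(x)}$ with $W\sim\mathcal N(0,\Id_d)$ and $|\phi(x)|=1$. For the zero-one loss, $\MER_{01}\asymp\sum_{j\le d}\min\{\lambda_j,1/n\}$ with absolute constants, for all $d$, all $n$ and all input distributions. For isotropic features this is $\min\{1,d/n\}$, including the range $n<d$.

\section{Discussion}\label{sec:discussion}

\subsection{Tightness of the results}
The question in \cite{HK} has an answer in two parts. Without assumptions, the square root can be improved to $o(\sqrt{I_n})$ and no further. In particular, Proposition~\ref{prop:slow} with $\eps_n=1/\log(n+2)$ excludes a bound $CI_n^\alpha$ with $\alpha>\frac12$, even if $C$ may depend on the model. In the models of Sections~\ref{sec:intercept} and~\ref{sec:gp}, where the prior spreads the latent value $F(X)$, the square root can be dropped in any dimension.

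The constants must depend on this spread. In \eqref{eq:regression}, take $m=n=\tau=1$, $F_0=0$, $\pi(b)\propto e^{-\beta|b|}$, and the zero-one loss for predicting the sign of $Y$. Then $I_1\le\Var[B]/2=\beta^{-2}$. As $\beta\to\infty$, the data become independent of $\beta B$, and the MER has order $\beta^{-1}$. The linear dependence on $\beta\tau$ in Theorem~\ref{th:intercept} is therefore necessary. In the same way, a constant Gaussian process whose variance tends to zero shows that the lower bound in (G1) cannot simply be omitted.

\subsection{Scope of the results}
We have not optimized the dependence on $m$ and $\Lambda$ in Section~\ref{sec:gp}, and the constants there grow rapidly with both. Condition (G2) excludes the probit likelihood, whose curvature decays faster than exponentially. We also do not claim that the logarithmic factor in Corollary~\ref{co:gaussian} is necessary; Theorem~\ref{th:gp_info} removes it when $F_0+B$ satisfies (G1).

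\appendix
\section{Miscellaneous lemmas}

\subsection{Consequences of (G2)}
\begin{lemma}\label{lm:likelihood}
Under (G2), the following hold.
\begin{enumerate}
\item[(i)] If $Y\sim K_\theta$ and $|e|=1$, then $\ip e{\nabla V(Y,\theta)}$ has mean zero and variance at most $b(\theta)$.
\item[(ii)] If $\ell\in[0,1]$, then $L(\cdot,a)\in C^2$ and $\|\nabla^2L(\theta,a)\|\le b(\theta)$.
\item[(iii)] With $b^*=\max\{b(\theta),b(\theta')\}$,
\[
\KL(K_\theta\|K_{\theta'})\le\frac{b^*}2|\theta-\theta'|^2,\qquad\frac12\dH^2(K_\theta,K_{\theta'})\ge1-\exp\Big(-\frac{|\theta-\theta'|^2}{8b^*}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\theta$. For $v$ in a bounded set, $V(y,\theta+v)-V(y,\theta)-\ip v{\nabla V(y,\theta)}$ is bounded uniformly in $y$. Since $e^{-V(\cdot,\theta+v)}$ is a density, $\nabla V(Y,\theta)$ has all exponential moments under $K_\theta$. For $|v|\le1$, this density and its first two derivatives in $v$ are dominated by a constant times
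\[
(1+|\nabla V(y,\theta)|)^2\exp\big(|\nabla V(y,\theta)|-V(y,\theta)\big),
\]
so we may differentiate twice under the integral. Differentiating $\int e^{-V}=1$ gives $\E[\partial_eV]=0$ and $\E[(\partial_eV)^2]=\E[\partial_e^2V]\le b(\theta)$, which is (i). Similarly, $\partial_e^2L=\E[\ell\,(\partial_eV)^2]-\E[\ell\,\partial_e^2V]$ is a difference of two numbers in $[0,b(\theta)]$, which is (ii).

The KL bound follows from Taylor's theorem and (i). Strong convexity on the segment from $\theta$ to $\theta'$ gives
\[
\frac{V(y,\theta)+V(y,\theta')}2\ge V\Big(y,\frac{\theta+\theta'}2\Big)+\frac{|\theta-\theta'|^2}{8b^*}.
\]
Exponentiating and integrating proves the Hellinger bound.
\end{proof}

\subsection{Average posterior variance}
The next lemma is from \cite{OV} and \cite[Lemma~2]{MR}. We include the proof in the Hilbert space setting.
\begin{lemma}\label{lm:spectral}
Under (G1), $\cE_n\le\E[s^2]\le(1+\Lambda)\cE_n$.
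\end{lemma}
\begin{proof}
Let $(u_j)$ be an orthonormal eigenbasis of $\E[\phi(X)\otimes\phi(X)]$, and let $M_n=\Id+\sum_{i\le n}\phi_i\otimes\phi_i$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\ip{u_j}{M_n^{-1}u_j}\ge\frac1{\E\ip{u_j}{M_nu_j}}=\frac1{1+n\lambda_j}.
\]
Since $\E[s^2]=\sum_j\lambda_j\E\ip{u_j}{M_n^{-1}u_j}$, the lower bound follows. Now regard $X$ as the $(n+1)$st input. The Sherman--Morrison formula gives $s^2/(1+s^2)=\ip{\phi_0}{M_{n+1}^{-1}\phi_0}$. By exchangeability and the preceding display,
\[
\frac{\E[s^2]}{1+\Lambda}\le\E\Big[\frac{s^2}{1+s^2}\Big]=\frac{\E[{\rm tr}(\Id-M_{n+1}^{-1})]}{n+1}\le\cE_{n+1}\le\cE_n.\qedhere
\]
\end{proof}

\subsection{Average curvature of a convex function}
\begin{lemma}\label{lm:curvature}
Let $K_\theta$ be given by \eqref{eq:softmax}, and let $f$ be a continuous convex function on the probability simplex that is not affine. There are a unit vector $e$ and $R,\kappa,t^*>0$ such that the function in \eqref{eq:gap} satisfies $\int_{\mathbb B(0,R)}\mathsf d_{t,e}(\theta)\,\rd\theta\ge\kappa t^2$ for $0<t\le t^*$.
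\end{lemma}
\begin{proof}
Identify the interior of the simplex with an open set $\Omega\subset\R^m$. The map $K:\theta\mapsto K_\theta$ is a smooth diffeomorphism from $\R^m$ onto $\Omega$; write $K'$ for its Jacobian matrix. The distributional Hessian $\nabla^2f$ is a nonzero measure on $\Omega$ with positive semidefinite values. Choose $R>1$ such that it does not vanish on $K(\mathbb B(0,R-1))$. Choose a smooth function $0\le\chi\le1$ that equals $1$ on $\mathbb B(0,R-1)$ and is supported in $\mathbb B(0,R)$.

Fix a unit vector $e$. For any continuous $g$ on $\Omega$, let $T_t(g)$ be the integral against $\chi$ of the expression \eqref{eq:gap} with $g$ in place of $f$. For small $|t|$, the maps sending $\theta$ to $K_\theta$, $K_{\theta+te}$ and $(K_\theta+K_{\theta+te})/2$ are diffeomorphisms from a neighborhood of $\mathbb B(0,R)$ onto their images, because their compositions with $K^{-1}$ are $C^1$-close to the identity. Changing variables in the three terms gives $T_t(g)=\int g\varrho_t$. Here $\varrho_t(p)$ does not depend on $g$, is smooth in $(t,p)$, and is supported in a fixed compact subset of $\Omega$.

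For smooth $g$, Taylor's theorem gives
\[
T_t(g)=\frac{t^2}4\int\chi(\theta)\,\ip{K'(\theta)e}{\nabla^2g(K_\theta)K'(\theta)e}\,\rd\theta+O(|t|^3)=t^2\int_\Omega{\rm tr}(H_e\nabla^2g)+O(|t|^3),
\]
where $H_e$ is the smooth, compactly supported matrix field
\[
H_e=\frac{\chi\,K'ee^\top K'^\top}{4|\det K'|}\circ K^{-1}.
\]
As $g$ is arbitrary, $\varrho_t$ and $\partial_t\varrho_t$ vanish at $t=0$, and $\varrho_t/t^2$ converges uniformly to $\sum_{k,l}\partial_k\partial_l(H_e)_{kl}$. By the definition of the distributional Hessian,
\[
\lim_{t\to0}\frac{T_t(f)}{t^2}=\int_\Omega{\rm tr}\big(H_e(p)\,\nabla^2f(\rd p)\big).
\]
The sum of $H_e$ over the coordinate vectors is positive semidefinite everywhere and positive definite on $K(\mathbb B(0,R-1))$. The limit is therefore positive for at least one coordinate vector $e$. Since $\mathsf d_{t,e}\ge0$ and $\chi\le\mathbf 1_{\mathbb B(0,R)}$, the lemma follows.
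\end{proof}

\end{document}
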